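# On the stationary points of inversion-free estimation for geometrically anisotropic Gaussian random fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The inversion-free estimator of Anitescu, Chen and Stein maximizes a non-concave objective, so its practical value depends on where the stationary points lie. Among regular geometrically anisotropic covariance families valid in all dimensions, we determine those whose expected objective has no spurious stationary point on any sampling design. The criterion is that squared distance, as a function of log-correlation, satisfies a linear differential equation and a sign condition. For a known radial profile this leaves exactly a two-parameter class, defined by Lambert's trinomial equation and containing the Gaussian and rational quadratic covariances. No family with a Matérn member qualifies. Every family that fails the criterion admits arbitrarily many spurious local maxima. For the exponential covariance they occur on arbitrarily small perturbations of the planar lattice, which disproves a published consistency statement for stationary points.

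## 1. Introduction

Gaussian random fields are the standard model for spatially indexed data. Fitting one usually means estimating a variance, a few shape parameters, and a matrix describing how fast correlation decays in each direction. Maximum likelihood does this consistently on growing domains [5, 12]. However, it requires factorizing a large covariance matrix, and the likelihood can have several modes [13].

Anitescu, Chen and Stein [2] (ACS) avoid the factorization by fitting the covariance matrix to the outer product of the data in Frobenius norm. Their objective is not concave, so a numerical solver returns only a stationary point. Keshavarz, Scott and Nguyen [10] studied the method on perturbed lattices and proved that its global maximizer is consistent. They also stated that every stationary point is consistent, under decay and identifiability conditions met by the usual geometrically anisotropic models. A sequel [9] treats a preconditioned version for isotropic Matérn fields on a fixed domain.

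We ask which anisotropic families are in fact free of spurious stationary points on every design. Decay and identifiability turn out not to suffice, and the families that qualify are few enough to be described exactly.

The closest general results concern well-specified least squares with a known monotone link. There the loss decreases along the segment toward the true parameter [14, 16]. This covers our problem when the variance and shape are known, and our sufficiency proof extends that argument. Benign landscapes have also been established for particular kernel least squares problems [1, 11]. These works give sufficient conditions, and we know of no earlier classification for covariance models. We borrow two further ideas. Finite-dimensional translation-invariant function spaces are solution spaces of differential equations [3], and local minima can be multiplied by using terms that saturate [4].

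**Outline of main results.**

(a) We give a necessary and sufficient condition for the absence of spurious stationary points, allowing any finite number of unknown shape parameters. For a known shape we list all the solutions.

(b) When the condition holds, the sample objective on a perturbed lattice has a unique stationary point in a compact parameter set, under decay and identifiability assumptions. This point is $\sqrt n$-consistent.

(c) When it fails, the objective can have any prescribed number of inconsistent local maxima in all large dimensions. This happens already in the plane if the model has a nugget, if the profile is known and the field is not differentiable, or if the Matérn smoothness is estimated.

(d) For a known shape and no nugget, fixing the variance at the sample variance removes the spurious points.

**Plan of the paper.** Section 2 defines the model. Section 3 states the results, Section 4 applies them to standard families, and Section 5 lists open questions. The proofs are in Section 6, with three supporting lemmas in the Appendix.

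**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $q_A(h)=h^\top Ah$ for a symmetric matrix $A$. A local minimum is *nondegenerate* if the Hessian there is positive definite. Positive constants $c$ and $C$ in inequalities may change from line to line.

## 2. Problem set up and the inversion-free objective

Let $\mathcal N\subset\mathbb R^k$ be a nonempty open set of shape parameters, and let $\{f_\nu:\nu\in\mathcal N\}$ be a family of radial profiles. The case $k=0$ is that of a single known profile $f$.

**Assumption 2.1.**

- **(B1)** Each $f_\nu$ is continuous on $[0,\infty)$ and completely monotone, with $f_\nu(0)=1$ and $f_\nu(\infty)=0$. The map $(u,\nu)\mapsto f_\nu(u)$ is real analytic on $(0,\infty)\times\mathcal N$.
- **(B2)** For each $\nu$, the $k+2$ functions $f_\nu$, $uf_\nu'$, $\partial_{\nu_1}f_\nu,\dots,\partial_{\nu_k}f_\nu$ are linearly independent.

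This assumption is in force throughout. By Schoenberg's theorem [15], complete monotonicity means that $f_\nu(|h|^2)$ is a correlation function in every dimension. It also gives $f_\nu'<0<f_\nu''$. Condition (B2) says that no parameter is redundant.

The *plain model* in $\mathbb R^d$ is
$$R(h,\eta)=\phi\,f_\nu(q_A(h)),\qquad \eta=(\phi,\nu,A),$$
where $\phi>0$, $\nu\in\mathcal N$, and $A$ is any positive definite matrix. The *nugget model* has one more unknown $\sigma>\phi$. It keeps this formula for $h\ne0$ and sets $R(0,\eta)=\sigma$. In both models $\Omega_d$ denotes the open parameter space.

A centered Gaussian field with parameter $\eta_0$ is observed on a design $S$ of $n$ sites. Let $Y$ be the data vector and $R_n(\eta)=[R(s-s',\eta)]_{s,s'\in S}$. The ACS objective is
$$F_n(Y,\eta)=\frac1n\Big\{Y^\top R_n(\eta)Y-\frac12|R_n(\eta)|^2\Big\}.$$
With the residual $\rho(h,\eta)=R(h,\eta)-R(h,\eta_0)$, its expectation $\bar F_n$ satisfies
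$$\bar F_n(\eta)=\bar F_n(\eta_0)-\frac{L_S(\eta)}{2n},\qquad L_S(\eta)=\sum_{s,s'\in S}\rho(s-s',\eta)^2. \tag{2.1}$$

**Definition 2.1.** A model is *benign in dimension $d$* if, for every finite $S\subset\mathbb R^d$ and every $\eta_0\in\Omega_d$, each stationary point of $L_S$ is a zero of $L_S$.

For large-sample statements we use the designs of [10]. For $0\le\delta<1/2$ and $n=N^d$, a *$\delta$-perturbed lattice* is a set
$$\mathcal D_n=\{s_v:v\in\{1,\dots,N\}^d\},\qquad \|s_v-v\|_\infty\le\delta .$$
These statements also need a decay condition.

**Assumption 2.2.** As $|h|\to\infty$, the function $R(h,\eta)$ and its $\eta$-derivatives of order at most three are $O(|h|^{-d-1})$, uniformly on compact subsets of $\Omega_d$.

## 3. Main results

### 3.1. Classification of the benign families

Define the *inverse profile*
$$U_\nu(t)=f_\nu^{-1}(e^{-t}),\qquad t>0.$$
It is the squared distance at which the correlation has fallen to $e^{-t}$. We say that **condition (C)** holds if both of the following are true.

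- **(C1)** There is a single monic real polynomial $P$ of degree $k+2$ such that $P(d/dt)U_\nu=0$ for all $\nu\in\mathcal N$.
- **(C2)** Each $U_\nu$, continued to $\mathbb R$ as a solution of this equation, is nonpositive on $(-\infty,0)$.

**Theorem 3.1.** The following are equivalent.

(a) Condition (C) holds.

(b) The plain model is benign in every dimension.

(c) The nugget model is benign in every dimension.

(d) The nugget model is benign in some dimension $d\ge2$.

For a known profile, condition (C) can be solved explicitly.

**Corollary 3.1.** Let $k=0$. Condition (C) holds if and only if, after rescaling $u$, the profile is the solution $f=f_{\alpha,\beta}(u)\in(0,1]$ of
$$u=\frac{f^{-\alpha}-f^{-\beta}}{\alpha-\beta} \tag{3.1}$$
for some $0\le\beta\le\alpha$. For $\alpha=\beta$ the right side is read as $-f^{-\alpha}\ln f$. Every such $f_{\alpha,\beta}$ satisfies Assumption 2.1.

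Equation (3.1) is Euler's form of Lambert's trinomial equation [6]. Up to sign, its right side is also the two-parameter deformed logarithm of [8].

The next result shows that a non-analytic profile cannot be rescued by adding shape parameters.

**Corollary 3.2.** Under (C), every $f_\nu$ is analytic at $u=0$. In particular, (C) fails for every family that contains a Matérn profile, or a powered exponential profile other than the Gaussian.

### 3.2. Large-sample behaviour of the stationary points

The next two theorems apply to both models.

**Theorem 3.2.** Suppose that (C) and Assumption 2.2 hold, and let $\mathcal D_n$ be $\delta$-perturbed lattices. Let $\mathcal K\subset\Omega_d$ be compact with $\eta_0$ in its interior. Assume that, for some $r,c>0$ and all large $n$,
$$\frac1n\sum_{s,s'\in\mathcal D_n,\ |s-s'|\le r}\rho(s-s',\eta)^2\ge c|\eta-\eta_0|^2,\qquad\eta\in\mathcal K. \tag{3.2}$$
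Then, with probability tending to one, $F_n$ has exactly one stationary point $\hat\eta_n$ in $\mathcal K$, and this point maximizes $F_n$ over $\mathcal K$. Moreover, $|\hat\eta_n-\eta_0|=O_{\mathbb P}(n^{-1/2})$.

The identifiability condition (3.2) is automatic for the plain model with $k=0$, by Lemma A.3.

**Theorem 3.3.** Suppose that (C) fails, and let $J\in\mathbb N$. There is $d_0\ge2$ such that the following hold for every $d\ge d_0$.

(a) For some $\eta_0$ and some finite $S\subset\mathbb R^d$, the loss $L_S$ has at least $J$ local minima with positive values.

(b) Suppose that Assumption 2.2 holds, and let $0<\delta<1/2$. There exist $\eta_0$, periodic $\delta$-perturbed lattices $\mathcal D_n$, disjoint compact sets $\mathcal B_1,\dots,\mathcal B_J\subset\Omega_d\setminus\{\eta_0\}$, and $c>0$ with the following property. With probability tending to one, each $\mathcal B_l$ has an interior point $\tilde\eta_l$ that locally maximizes $F_n$, and
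$$F_n(Y,\tilde\eta_l)\le F_n(Y,\eta_0)-c.$$

For every $J$, one can take $d_0=2$ in each of these cases:

(i) the model has a nugget;

(ii) $k=0$ and $f'(0+)=-\infty$, so that the field is not mean square differentiable;

(iii) the functions $U_\nu$, $\nu\in\mathcal N$, span a space of dimension greater than $k+1$.

**Remark 3.1.** Case (ii) includes the planar exponential model $\phi\exp(-\sqrt{h^\top Ah})$. Choose a compact convex product set containing $\eta_0$ and the sets $\mathcal B_l$ in its interior. The decay hypothesis of [10, Theorem 3.2] holds on this set, and Lemma A.3 gives its identifiability hypothesis. That theorem, which asserts the consistency of all stationary points, is therefore false as stated. The gap is the unproved lower bound on $|\langle u_1,u_2\rangle|$ in Claim 2 of its proof. The result of [10] on global maximizers is unaffected.

For a known shape there is a simple remedy, which is still inversion-free.

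**Proposition 3.1.** Consider the plain model with $k=0$ on $\delta$-perturbed lattices, under Assumption 2.2. Put $\hat\phi=|Y|^2/n$, and fix a compact set of positive definite matrices with $A_0$ in its interior. Whether or not (C) holds, the function $A\mapsto F_n(Y,\hat\phi,A)$ has exactly one stationary point in this set, with probability tending to one. Its distance from $A_0$ is $O_{\mathbb P}(n^{-1/2})$.

## 4. Examples

**Benign families.** Writing $\mathrm W$ for Lambert's function, the class (3.1) contains
$$f_{0,0}=e^{-u},\qquad f_{\alpha,0}=(1+\alpha u)^{-1/\alpha},$$
$$f_{2\beta,\beta}=\Big(\frac{2}{1+\sqrt{1+4\beta u}}\Big)^{1/\beta},\qquad f_{\alpha,\alpha}=e^{-\mathrm W(\alpha u)/\alpha}.$$
A completely monotone function satisfies $u^j|f^{(j)}(u)|\le C_jf(u/2)$. Hence Assumption 2.2 holds for $f_{\alpha,\beta}$ when $\alpha<2/(d+1)$.

Benign families with unknown shape also exist. Fix $\gamma>0$ and consider
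$$f_\nu(u)=\Big(\frac{1+\nu}{\nu+\sqrt{1+u}}\Big)^\gamma,\qquad\nu>-1.$$
This profile is completely monotone because $\sqrt{1+u}-1$ is a Bernstein function. With $z=e^{t/\gamma}$,
$$U_\nu=(1+\nu)(z-1)\{(1+\nu)z+1-\nu\}.$$
Here $U_\nu$ and $\partial_\nu U_\nu$ are not proportional and vanish at $t=0$, while $U_\nu'(0)>0$. This gives (B2), by (6.1) below. Condition (C1) holds with solution space $\operatorname{span}(1,z,z^2)$, and (C2) holds exactly when $\mathcal N\subset(-1,1)$. Thus (C2) does not follow from (C1).

**Classical families.** The Matérn profile is
$$f_\nu(u)=\frac1{\Gamma(\nu)}\int_0^\infty s^{\nu-1}e^{-s-u/(4s)}\,ds .$$
Its $j$th derivative at $0+$ is infinite exactly when $j\ge\nu$. Its Mellin transform is $4^z\Gamma(z)\Gamma(z+\nu)/\Gamma(\nu)$. The transforms of the three functions in (B2) equal this expression multiplied by $1$, $-z$ and $\psi(z+\nu)-\psi(\nu)$, where $\psi$ is the digamma function. Hence (B2) holds.

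For $\nu<1$ we have $U_\nu(t)\sim c_\nu t^{1/\nu}$ as $t\downarrow0$, so the Matérn inverse profiles span an infinite-dimensional space. By analyticity in $\nu$, the same is true over every open interval of smoothness values.

The powered exponential profile $\exp(-u^{\nu/2})$, $0<\nu<2$, has $U_\nu=t^{2/\nu}$. The rational quadratic profile $(1+u)^{-\nu}$ has $U_\nu=e^{t/\nu}-1$. In both cases (B2) and the hypothesis of case (iii) follow by inspection. Assumption 2.2 holds for the Matérn and powered exponential families, and for the rational quadratic family when $\nu>(d+1)/2$.

Table 1 summarizes the consequences.

| Family | Plain model | Nugget model |
|---|---|---|
| Gaussian, rational quadratic, or any $f_{\alpha,\beta}$, with known shape | never | never |
| Matérn with known $\nu\le1$; powered exponential with known $\nu<2$ | all $d\ge2$ | all $d\ge2$ |
| Matérn with known $\nu>1$ | all large $d$ | all $d\ge2$ |
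| Matérn, powered exponential or rational quadratic, with unknown $\nu$ | all $d\ge2$ | all $d\ge2$ |

*Table 1. Dimensions in which our results give spurious local maxima for some design and true parameter.*

## 5. Discussion

For a known profile and no nugget, the spurious maxima come from estimating the variance and the anisotropy together. Proposition 3.1 shows that separating the two tasks removes them. Two questions remain open.

(a) The designs in Theorem 3.3 are constructed for the purpose, and the true matrices are strongly anisotropic. We do not know whether spurious maxima occur on the exact lattice, or under independent and identically distributed perturbations. The negative results also say nothing about isotropic submodels.

(b) For the plain Matérn model with known $\nu>1$, we obtain spurious maxima only in large dimension. The least such dimension is unknown.

## 6. Proofs of the main results

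Put $a=\ln\phi$ and $\xi=(a,\nu)$, and define
$$V_\xi(t)=U_\nu(t+a),\qquad t>-a.$$
This function is jointly analytic in $(\xi,t)$, and $V_\xi'>0$. Let $\mathcal T_\xi$ be the span of $V_\xi$ and its $k+1$ partial derivatives in $\xi$. We identify analytic functions that agree for all large $t$. Differentiating $f_\nu(U_\nu(t))=e^{-t}$ gives, at $u=U_\nu(t)$,
$$-f_\nu'(u)\,\big(U_\nu,\ U_\nu',\ \nabla_\nu U_\nu\big)=\big(-uf_\nu',\ f_\nu,\ \nabla_\nu f_\nu\big). \tag{6.1}$$
Thus (B2) is equivalent to $\dim\mathcal T_\xi=k+2$.

For $h\ne0$, the number $T=-\ln R(h,\eta)$ solves $V_\xi(T)=q_A(h)$. Hence the derivative of $R$ in the direction $(\dot\xi,B)$ is
$$\dot R=\frac{R}{V_\xi'(T)}\big\{\dot\xi\cdot\nabla_\xi V_\xi(T)-q_B(h)\big\}. \tag{6.2}$$
Under (C1), we write $\mathcal V$ for the space of real solutions of $P(d/dt)V=0$.

### Proof of Theorem 3.1

If (C) fails, Theorem 3.3(a), proved independently below, shows that (b), (c) and (d) fail. So assume (C).

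By Lemma A.1 we have $\mathcal T_\xi=\mathcal V$, and there is a unique expansion
$$V_{\xi_0}=bV_\xi+\dot\xi\cdot\nabla_\xi V_\xi .$$
Its coefficients are smooth in $\xi$ and equal $(1,0)$ at $\xi_0$. Define the vector field
$$X(\eta)=(\dot\xi,\ A_0-bA),$$
which is smooth and vanishes at $\eta_0$.

Let $T_0=-\ln R(h,\eta_0)$. In the direction $X$, the braces in (6.2) equal $V_{\xi_0}(T)-V_{\xi_0}(T_0)$. Therefore
$$\partial_XR=-\omega\rho,\qquad \omega(h,\eta)=\frac{R}{V_\xi'(T)}\cdot\frac{V_{\xi_0}(T)-V_{\xi_0}(T_0)}{e^{-T_0}-e^{-T}},$$
where $\omega$ is extended by continuity to $T=T_0$. In the plain model this computation also holds at $h=0$, because $V_\xi(-a)=0$ and, by Lemma A.1, $V_\xi'(-a)>0$. In the nugget model we add the component $\dot\sigma=\sigma_0-\sigma$ to $X$ and put $\omega(0,\eta)=1$.

By Lemma A.1, the function $V_{\xi_0}$ is negative on $(-\infty,-a_0)$. On $[-a_0,\infty)$ it is nonnegative with positive derivative. Since $T_0\ge-a_0$, it follows that $\omega>0$. Consequently
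$$\partial_XL_S=-2\sum_{s,s'\in S}\omega(s-s',\eta)\,\rho(s-s',\eta)^2 \tag{6.3}$$
is negative unless $L_S(\eta)=0$. ∎

### Proof of Corollary 3.1

Assume (C). Then $U$ solves a second order equation, with $U(0)=0$ and $U>0$ on $(0,\infty)$. The characteristic roots must therefore be real, say $\alpha\ge\beta$. After rescaling,
$$U(t)=\frac{e^{\alpha t}-e^{\beta t}}{\alpha-\beta},$$
or $U(t)=te^{\alpha t}$ if $\alpha=\beta$. This is (3.1). Since $U(\infty)=\infty$, either $\alpha>0$ or $\alpha=\beta=0$.

Suppose that $\beta<0<\alpha$. Lagrange inversion gives the Lambert–Euler series [6, Section 1], whose coefficients are
$$(-1)^jf^{(j)}(0)=\prod_{i=1}^{j-1}\{1+j\beta+i(\alpha-\beta)\}.$$
The $i$th factor is nonpositive exactly when $i\le x_j:=(j|\beta|-1)/(\alpha-\beta)$. The sequence $x_j$ increases from $x_0<0$ to infinity in steps smaller than one. So $1\le x_j<2$ for some $j\ge2$. For this $j$ exactly one factor is nonpositive, and hence so is the product. This is impossible for a nonconstant completely monotone function. Thus $\beta\ge0$.

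Conversely, let $0\le\beta\le\alpha$. Conditions (C1), (C2) and (B2) are immediate, and only complete monotonicity needs proof. For $\alpha>\beta$,
$$\frac1{U'(t)}=\frac{\alpha-\beta}{\alpha}\sum_{l\ge0}\Big(\frac\beta\alpha\Big)^le^{-\{\alpha+l(\alpha-\beta)\}t}.$$
For $\alpha=\beta$ we have $1/U'(t)=e^{-\alpha t}/(1+\alpha t)$. In both cases $1/U'$ is completely monotone in $t$. The operator $-d/du=-(1/U')\,d/dt$ therefore preserves complete monotonicity in $t$. Applying it repeatedly to $f=e^{-t}$ gives $(-1)^jf^{(j)}(u)\ge0$ for all $j$. ∎

### Proof of Corollary 3.2

Under (C), the function $U_\nu$ is entire, and $U_\nu'(0)>0$ by Lemma A.1. Hence $f_\nu=\exp(-U_\nu^{-1})$ is analytic at zero. Each profile named in the corollary has an infinite derivative of some order at zero. ∎

### Proof of Theorem 3.2

The weight $\omega$ is bounded below when $\eta\in\mathcal K$ and either $h=0$ or $1-2\delta\le|h|\le r$. By (2.1), (3.2) and (6.3), we have $\partial_X\bar F_n\ge c|\eta-\eta_0|^2$ on $\mathcal K$. Since $|X(\eta)|\le C|\eta-\eta_0|$ there,
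$$|\nabla\bar F_n(\eta)|\ge c|\eta-\eta_0|,\qquad\eta\in\mathcal K.$$
By Lemma A.2, all stationary points of $F_n$ in $\mathcal K$ lie within $O_{\mathbb P}(n^{-1/2})$ of $\eta_0$.

Condition (3.2) also gives $\bar F_n(\eta_0)-\bar F_n(\eta)\ge c|\eta-\eta_0|^2$. Together with Lemma A.2, this shows that a maximizer over $\mathcal K$ is consistent. With probability tending to one it is therefore interior and stationary.

The same inequality gives $\nabla^2\bar F_n(\eta_0)\preceq-cI$. By Lemma A.2 again, $F_n$ is strictly concave on a fixed ball around $\eta_0$ with probability tending to one. This proves uniqueness. ∎

### Proof of Theorem 3.3

We may assume $J\ge2$. Call a compact set $\mathcal B\subset\Omega_d$ a *trap* for a continuous function $L$ if
$$0<\min_{\mathcal B}L<\min_{\partial\mathcal B}L .$$
A trap contains a local minimum with positive value. It remains a trap under positive rescaling and under uniformly small changes of $L$.

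We first construct a local minimum for a weighted set of planar lags (Claims 1 and 2). We then realize it $J$ times by a finite design (Claim 3), and finally reproduce that design on a perturbed lattice (Claim 4).

For now we allow the true matrix to be the singular matrix $\Pi=\operatorname{diag}(1,0)$. Given finitely many lags $(x_j,y_j)$ with $x_j>0$, and weights $w_j>0$, put
$$\ell(\eta)=\frac12\sum_j\sum_\pm w_j\,\rho\big((x_j,\pm y_j),\eta\big)^2,\qquad\Delta(\eta)=\rho(0,\eta)^2 .$$
A *seed* is a choice of the remaining true parameters, the lags, the weights, and a number $w_0>0$, such that $\ell+w_0\Delta$ has a nondegenerate local minimum in $\Omega_2$ with diagonal $A$. Its *ratio* is $w_0/\bar w$, where $\bar w$ is the sum of the weights in $\ell$.

The function $\ell+w_0\Delta$ is even in $A_{12}$. At $A_{12}=0$, its first derivative in $A_{12}$ and the corresponding mixed second derivatives therefore vanish. Writing $u_j=q_A(x_j,y_j)$, and $\rho_j$ for the residual at lag $j$, we also have
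$$\partial_{A_{12}}^2\ell=8\sum_jw_jx_j^2y_j^2\big\{\phi^2f_\nu'(u_j)^2+\rho_j\phi f_\nu''(u_j)\big\}. \tag{6.4}$$
So it suffices to find a nondegenerate minimum among diagonal matrices at which (6.4) is positive.

**Claim 1.** If (C) fails, a seed exists. In cases (i) and (iii), seeds exist with arbitrarily large ratio.

*Proof.* Given finitely many pairs $u_j,v_j>0$, take $0<\varepsilon_0<\min_ju_j/v_j$ and set
$$A_*=\operatorname{diag}(\varepsilon_0,1),\qquad x_j^2=v_j,\qquad y_j^2=u_j-\varepsilon_0v_j>0.$$
Every diagonal matrix has the form $A=bA_*+b'\Pi$, and then $q_A(x_j,y_j)=bu_j+b'v_j$. We work near a base point $(\xi,b,b')=(\xi_*,1,0)$. We first show that $\ell$ alone can have a nondegenerate minimum in $(\xi,A)$.

*Suppose that (C1) fails.* By Lemma A.1, there are $\xi_*$ and $\xi_0$ with $V_{\xi_0}\notin\mathcal T_{\xi_*}$. Choose points $t_1,\dots,t_{k+3}$ at which the $k+3$ independent functions $V_{\xi_0},V_{\xi_*},\nabla_\xi V_{\xi_*}$ have an invertible matrix of values. Put
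$$u_j=V_{\xi_*}(t_j),\qquad v_j=V_{\xi_0}(t_j),\qquad w_j=1. \tag{6.5}$$
At the base point both covariances equal $e^{-t_j}$, so every $\rho_j$ vanishes. By (6.2), the differential of $\rho_j$ is a positive multiple of
$$\dot\xi\cdot\nabla_\xi V_{\xi_*}(t_j)-\dot b\,V_{\xi_*}(t_j)-\dot b'\,V_{\xi_0}(t_j). \tag{6.6}$$
These $k+3$ linear forms are independent, and (6.4) is positive. Hence the minimum is nondegenerate.

*Suppose that (C1) holds and (C2) fails.* Choose $\nu_0$ and $t_*<0$ such that $U=U_{\nu_0}$ satisfies $U(t_*)>0$. Take $a>-t_*$, and set
$$\xi_0=(0,\nu_0),\qquad \xi_*=(a,\nu_0),\qquad V=V_{\xi_*}.$$
Use (6.5) with $k+2$ points $t_j>0$ at which evaluation is injective on $\mathcal V$. The residuals $z=(\rho_1,\dots,\rho_{k+2})$ vanish at the base point. By (6.6), their Jacobian in $(\xi,b)$ is invertible. Thus $z$ and $s=b'/b$ are local coordinates.

For small $s$, Lemma A.1 lets us write $V+sU=\lambda_sV_{\xi_s}$, smoothly in $s$. Consider the curve $(\xi,b,b')=(\xi_s,1/\lambda_s,s/\lambda_s)$. Along it, the value $T=-\ln R$ at a lag described by $(u,v)$ solves
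$$V(T)+sU(T)=u+sv .$$
For the lags already chosen this gives $T\equiv t_j$, so the curve is $\{z=0\}$. For any lag with $u=V(t)$, $t>-a$, differentiation at $s=0$ gives
$$\dot T=\frac{v-U(t)}{V'(t)},\qquad \ddot T=-2g(t)\dot T-\frac{V''(t)}{V'(t)}\dot T^2,\qquad g=\frac{U'}{V'} .$$

The function $g$ is analytic on $(-a,\infty)$. It is positive on $(0,\infty)$, and negative somewhere in $(t_*,0)$ because $U(t_*)>U(0)$. It is therefore nonconstant on every interval. Choose $t_\pm\in(-a,0)$ near $t_*$ with $U(t_\pm)>0$ and $g(t_+)<g(t_-)$. For small $\theta>0$, add two lags with
$$u_\pm=V(t_\pm),\qquad v_\pm=U(t_\pm)\mp\theta V'(t_\pm)>0 .$$
At the base point $R_\pm=e^{-t_\pm}$ and $\rho_\pm\ge e^{-t_\pm}-1>0$. Along the curve,
$$\dot R_\pm=\pm\theta R_\pm,\qquad \ddot R_\pm=\mp2\theta g(t_\pm)R_\pm+O(\theta^2).$$
Let $m_\pm$ be the value of $1/(2\rho_\pm R_\pm)$ at the base point, and put $\ell_1=m_+\rho_+^2+m_-\rho_-^2$. Then
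$$\partial_s\ell_1(0,0)=0,\qquad \partial_s^2\ell_1(0,0)=2\theta\{g(t_-)-g(t_+)\}+O(\theta^2).$$
Fix $\theta$ so that the last quantity is positive.

Give the new lags weights $\varepsilon m_\pm$, so that $\ell=|z|^2+\varepsilon\ell_1$. For $\varepsilon>0$, stationarity is equivalent to
$$2z+\varepsilon\nabla_z\ell_1=0,\qquad\partial_s\ell_1=0 .$$
At $\varepsilon=0$ this system has the solution $(0,0)$, with invertible Jacobian. It therefore has a solution $(z,s)=O(\varepsilon)$. The Hessian of $\ell$ there is
$$\begin{pmatrix}2I+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon\,\partial_s^2\ell_1(0,0)+O(\varepsilon^2)\end{pmatrix},$$
which is positive definite for small $\varepsilon>0$. Expression (6.4) is positive at $\varepsilon=0$, and hence for small $\varepsilon$.

*Adding the zero lag.* In the plain model, the implicit function theorem preserves the minimum just found when $w_0\Delta$ is added with $w_0$ small. This gives a seed.

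In the nugget model, $\Delta=(\sigma-\sigma_0)^2$ and $\ell$ does not involve $\sigma$. Choose $\sigma_0$ larger than both $\phi_0$ and the value of $\phi$ at the minimum. Then every $w_0>0$ gives a seed.

Finally, consider case (iii) in the plain model. Fix $\nu_*$, and choose $\nu_0$ with
$$U_{\nu_0}\notin\operatorname{span}(U_{\nu_*},\nabla_\nu U_{\nu_*}).$$
Put $\xi_*=(0,\nu_*)$ and $\xi_0=(0,\nu_0)$. Use (6.5) with $k+2$ points at which these $k+2$ functions have an invertible matrix of values. All residuals now vanish at the base point, including the one at lag zero. If all their differentials vanish in some direction, then $\dot a=0$, and (6.6) forces the other components to vanish. Again (6.4) is positive, so every $w_0>0$ gives a seed. ∎

**Claim 2.** In case (ii), the plain model has seeds with arbitrarily large ratio.

*Proof.* Put $\kappa(u)=-uf'(u)>0$, so that $u^2f''=\kappa-u\kappa'$. Convexity gives $\kappa(u)\le2\{f(u/2)-f(u)\}$. Thus $\kappa$ tends to zero at both ends of $(0,\infty)$. Let $u_2$ maximize $\kappa$. Choose $y_3,y_4>0$, with $y_3$ small, such that
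$$\gamma:=\frac{f(y_3^2)}{\kappa(y_3^2)}-\frac{f(y_4^2)}{\kappa(y_4^2)}>0 .$$

We next choose small positive numbers $\theta$, $\tau$ and $\varepsilon$, in that order. Set $\phi_0=1+\tau$, $y_1=y_2=0$ and $x_2^2=u_2/\varepsilon$. Define $x_1,x_3,x_4>0$ by
$$\phi_0f(x_1^2)=1+\frac\tau2,\qquad\phi_0f(x_3^2)=f(y_3^2)-\theta,\qquad\phi_0f(x_4^2)=f(y_4^2)+\theta .$$
Write $A=\operatorname{diag}(\varepsilon p,b)$. We shall choose the weights so that $(\phi,b,p)=(1,1,1)$ is a minimum.

At this point $u_j=\varepsilon x_j^2+y_j^2$. Put $\kappa_j=\kappa(u_j)$. Since $\kappa(0+)=0$, we can let $\varepsilon\to0$ along a sequence on which $\kappa'(u_1)\ge0$. Then
$$(\rho_1,\rho_2,\rho_3,\rho_4)\to\big(-\tau/2,\ f(u_2),\ \theta,\ -\theta\big),\qquad\kappa_1\to0,\qquad\varepsilon=o(\kappa_1).$$
The last relation is the only use of $f'(0+)=-\infty$.

Take $w_1=1$. For $j=3,4$, define $w_j$ by $w_j|\rho_jf'(u_j)|y_j^2=1$. This makes the $b$-derivative vanish, and $w_j\to1/\{\theta\kappa(y_j^2)\}$. Define $w_2$ by requiring the $p$-derivative to vanish. That equation has the form
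$$\rho_1\kappa_1+w_2\rho_2\kappa_2=O(\varepsilon), \tag{6.7}$$
so $w_2\sim\tau\kappa_1/\{2f(u_2)\kappa_2\}$ is positive and tends to zero. Finally, the $\phi$-derivative vanishes for
$$w_0=\frac1\tau\sum_{j=1}^4w_j\rho_jf(u_j)\longrightarrow\frac\gamma\tau-\frac12 .$$
The limit of $\bar w$ does not depend on $\tau$. A small $\tau$ therefore makes the ratio as large as we wish.

Let $H$ be half the Hessian in $(\phi,b,p)$. The zero lag and lags 1 and 2 contribute positive semidefinite terms to its $(\phi,b)$ block. The contribution of lags 3 and 4 tends to
$$\frac1\theta\sum_{j=3,4}\frac{g_jg_j^\top}{\kappa(y_j^2)}+H_0,\qquad g_j=\big(f(y_j^2),\,-\kappa(y_j^2)\big)^\top,$$
where $H_0$ does not depend on $\theta$ or $\tau$. The vectors $g_3$ and $g_4$ are independent because $\gamma\ne0$. Hence this limit is positive definite for small $\theta$.

The entries $H_{\phi p}$ and $H_{bp}$ are $O(\kappa_1)$. Using $\rho_1<0$, $u_1^2f''(u_1)\le\kappa_1$, $u_2^2f''(u_2)=\kappa_2$ and (6.7), we obtain
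$$H_{pp}\ge\rho_1\kappa_1+w_2\rho_2\kappa_2+w_2\kappa_2^2+O(\varepsilon^2)=w_2\kappa_2^2+O(\varepsilon)\ge c\kappa_1 .$$
The Schur complement of the $(\phi,b)$ block is thus at least $c\kappa_1-O(\kappa_1^2)$, which is positive for small $\varepsilon$. Only lags 3 and 4 contribute to (6.4), and their terms are positive for small $\theta$. ∎

**Claim 3.** Suppose that a seed has ratio at least $J/d_1$ for an integer $d_1\ge1$, and let $d\ge2d_1$. Then $L_S$ has $J$ disjoint traps for some $\eta_0\in\Omega_d$ and some finite $S\subset\mathbb R^d$.

*Proof.* In the nugget model, $\sigma$ is carried along with $\xi$ from here on. Write $\mathbb R^d=\mathbb R^{d_1}\times\mathbb R^{d_2}$, so that $d_2\ge d_1$. For now, take the true matrix to be $\operatorname{diag}(I_{d_1},0)$.

Let $e_0,\dots,e_{d_1}$ be the vertices of a regular simplex with unit edges in $\mathbb R^{d_1}$. For an ordered edge $e=e_i-e_{i'}$ and a linear isometry $W:\mathbb R^{d_1}\to\mathbb R^{d_2}$, define the embedding
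$$\iota:\mathbb R^2\to\mathbb R^d,\qquad\iota(x,y)=(xe,\,yWe).$$
A symmetric matrix $B$ with $\iota^\top B\iota=0$ for all $e$ and $W$ is zero. Indeed, the edges span $\mathbb R^{d_1}$ and determine a quadratic form on it, while $We$ ranges over the unit sphere of $\mathbb R^{d_2}$. By finite dimensionality, some finite set $\mathcal W=-\mathcal W$ of isometries already has this property. Let $m=|\mathcal W|d_1(d_1+1)$ be the number of pairs $(e,W)$.

Consider the clusters
$$C_{j,W}=\{(x_je_i,\ y_jWe_i):0\le i\le d_1\}.$$
Separating the zero and nonzero lags gives
$$\sum_{j,W}w_jL_{C_{j,W}}=\Lambda+\frac{m\bar w}{d_1}\Delta,\qquad\Lambda(\xi,A):=\sum_{e,W}\ell(\xi,\iota^\top A\iota).$$
Let $(\xi_*,\operatorname{diag}(a_1,a_2))$ be the minimum of the seed, and put $\eta_*=(\xi_*,\operatorname{diag}(a_1I_{d_1},a_2I_{d_2}))$. The function $\Lambda+mw_0\Delta$ is a sum of $m$ copies of $\ell+w_0\Delta$, each locally minimal at $\eta_*$. By the choice of $\mathcal W$, the sum has a strict local minimum there. Fix a small closed ball $\mathcal B$ centered at $\eta_*$ on which $\eta_*$ is the only minimizer.

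To multiply this minimum, fix $W_0\in\mathcal W$ and consider the shear
$$G(x,y)=(x,\ y+\lambda W_0x).$$
It preserves the true covariance. Give each cluster $G^lC_{j,W}$, $1\le l\le J$, the weight $w_j$. Add a one-point cluster with weight $m(w_0-J\bar w/d_1)\ge0$. The weighted loss is
$$L(\xi,A)=\sum_{l=1}^J\Lambda\big(\xi,(G^l)^\top AG^l\big)+mw_0\Delta .$$
Define $\mathcal B_l=\{(\xi,A):(\xi,(G^l)^\top AG^l)\in\mathcal B\}$.

Every lag $h$ in $\Lambda$ has a nonzero component in $\mathbb R^{d_1}$. So as $\lambda\to\infty$, the quantity $q_A(G^{l'}h)$ tends to infinity uniformly on $\mathcal B_l$ when $l'\ne l$, and stays bounded when $l'=l$. In particular, the sets $\mathcal B_l$ are eventually disjoint. By Dini's theorem, $f_\nu(u)\to0$ as $u\to\infty$, locally uniformly in $\nu$. Hence, after identifying $\mathcal B_l$ with $\mathcal B$, the loss $L$ converges uniformly to $\Lambda+mw_0\Delta$ plus a constant. This constant is a sum of squared true covariances, and it is positive because $J\ge2$. Thus every $\mathcal B_l$ is a trap for large $\lambda$.

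Fix such a $\lambda$. Replace the true matrix by $\operatorname{diag}(I_{d_1},\varepsilon I_{d_2})$ with $\varepsilon>0$ small. Replace the weights by nearby nonnegative rationals, and clear denominators. Finally, let $S$ be a union of translates of the clusters, with these integer multiplicities. If the translates are far enough apart, the terms joining different translates are uniformly small on $\bigcup_l\mathcal B_l$. Each of these steps preserves the traps. ∎

Claims 1–3 prove part (a). In cases (i)–(iii) we can take $d_1=1$, and hence $d_0=2$.

For a positive diagonal matrix $D$, write $\eta^D=(\xi,DAD)$, so that $R(h,\eta^D)=R(Dh,\eta)$.

**Claim 4.** Let $d\ge2$ and suppose that Assumption 2.2 holds. Let $S$ have $M$ points, let $\mathcal K\subset\Omega_d$ be compact, and let $\varepsilon>0$ and $0<\delta<1/2$. There are a matrix $D$ and periodic $\delta$-perturbed lattices such that
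$$\limsup_{n\to\infty}\ \sup_{\eta\in\mathcal K}\Big|\frac{L_{\mathcal D_n}(\eta^D)}n-\frac{L_S(\eta)}M\Big|\le\varepsilon,$$
where the two losses have true parameters $\eta_0^D$ and $\eta_0$, respectively.

*Proof.* A small displacement of the points changes $L_S$ by a uniformly small amount on $\mathcal K$. We may therefore assume that the points are
$$z_j=(n_j/Q,\ z_j')\in\mathbb R\times\mathbb R^{d-1},\qquad 1\le j\le M,$$
where $Q$ is large and the $n_j$ are integers with $n_j\equiv j\pmod M$.

Given $H\ge2+2\operatorname{diam}S$, choose an integer $p\ge HQ/M$ and put
$$\Gamma=\frac{\max_j|z_j|+pH}{\delta},\qquad D=\operatorname{diag}(1/Q,\Gamma,\dots,\Gamma).$$
Each $v\in\mathbb Z^d$ is uniquely of the form $(n_j+Mb,v')$, with $b\in\mathbb Z$ and $v'\in\mathbb Z^{d-1}$. Let $\bar b\in\{0,\dots,p-1\}$ be the residue of $b$ modulo $p$. Fix a unit vector $e\in\mathbb R^{d-1}$, and set
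$$s_v=v+\Gamma^{-1}\big(0,\ z_j'+H\bar b\,e\big).$$
This is a periodic $\delta$-perturbation, and
$$Ds_v=z_j+\zeta_{b,v'},\qquad\zeta_{b,v'}=\big(Mb/Q,\ \Gamma v'+H\bar b\,e\big).$$

Any two of the vectors $\zeta_{b,v'}$ are at least $H$ apart:

- If their indices $v'$ differ, the distance is at least $\Gamma-pH\ge H$.
- If $v'$ agrees and $\bar b$ differs, the distance is at least $H$.
- If both agree, the distance is at least $Mp/Q\ge H$.

Thus $D\mathcal D_n$ lies in a union of well-separated translates of $S$. All but $O(N^{d-1})$ sites belong to complete translates. Pairs within a translate therefore contribute $L_S(\eta)/M+O(1/N)$ to the normalized loss. By Assumption 2.2 and the separation, the remaining pairs contribute at most
$$C\sup_\zeta\sum_{\zeta'\ne\zeta}|\zeta-\zeta'|^{-2d-2}\le C'H^{-2d-2},$$
with constants independent of $H$. It remains to take $H$ large. ∎

Apply Claim 4 to the design of Claim 3, with $\mathcal K$ the union of its traps and $\varepsilon$ small. The images of the traps under $\eta\mapsto\eta^D$ are then traps for $L_{\mathcal D_n}/n$. Both defining inequalities hold with a fixed margin for all large $n$. Part (b) now follows from (2.1) and Lemma A.2. ∎

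### Proof of Proposition 3.1

Fix $\phi=\phi_0$ and use the direction $X=A_0-A$, as in [14, 16]. The residual at lag zero vanishes. For $h\ne0$, put $u=q_A(h)$ and $v=q_{A_0}(h)$. Then $\partial_XR=-\omega\rho$, where
$$\omega=\frac{f'(u)(u-v)}{f(u)-f(v)}>0,$$
with $\omega=1$ if $u=v$. So (6.3) holds, and Lemma A.3 supplies (3.2).

We also have $\operatorname{var}\hat\phi=2n^{-2}|R_n(\eta_0)|^2=O(1/n)$. By Lemma A.2, the function $F_n(Y,\hat\phi,\cdot)$ and its first two derivatives are uniformly within $O_{\mathbb P}(n^{-1/2})$ of those of $\bar F_n(\phi_0,\cdot)$. The proof of Theorem 3.2 now applies. ∎

## Appendix: Auxiliary results

**Lemma A.1.**

(a) Condition (C1) holds if and only if $V_{\xi_0}\in\mathcal T_\xi$ for all $\xi_0$ and $\xi$. In that case $\mathcal T_\xi=\mathcal V$, and the map $(\lambda,\xi)\mapsto\lambda V_\xi$, $\lambda>0$, is a local diffeomorphism into $\mathcal V$.

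(b) Under (C), we have $U_\nu<0$ on $(-\infty,0)$ and $U_\nu'(0)>0$.

*Proof.* (a) Under (C1), every $V_\xi$ and its parameter derivatives solve the differential equation. Comparing dimensions gives $\mathcal T_\xi=\mathcal V$. Evaluation at $k+2$ suitable large points provides coordinates on $\mathcal V$, and in these coordinates the stated map is smooth. Its differential has image $\mathcal T_\xi$, so it is invertible.

Conversely, suppose that the span $\mathcal V_0$ of all the $V_\xi$ lies in every $\mathcal T_\xi$. Being finite-dimensional, $\mathcal V_0$ is closed under pointwise limits on a half-line. It therefore contains the parameter derivatives, and so $\mathcal V_0=\mathcal T_\xi$. Since $V_\xi'=\partial_aV_\xi$, the operator $d/dt$ maps $\mathcal V_0$ into itself. By the Cayley–Hamilton theorem, its characteristic polynomial gives (C1).

(b) By (a), every $Z\in\mathcal V$ close to $U_\nu$ equals $\lambda U_{\nu'}(\cdot+a)$, with $\lambda>0$ and $a$ close to zero. By (C2), such a function satisfies
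$$Z\le0\ \text{ on }(-\infty,-a],\qquad Z>0\ \text{ on }(-a,\infty). \tag{A.1}$$
Suppose that $U_\nu(t_*)=0$ for some $t_*<0$. Then $Z=U_\nu+\varepsilon U_\nu(\cdot+1-t_*)$ is positive at $t_*$, which contradicts (A.1) for small $\varepsilon>0$.

Suppose that $U_\nu'(0)=0$. By (C2), we have $U_\nu(t)\sim ct^j$ at zero, with $c>0$ and $j\ge3$ odd. Then $Z=U_\nu-\varepsilon U_\nu''$ is positive just to the left of zero and negative just to the right. This also contradicts (A.1). ∎

The next lemma uses a standard Sobolev embedding argument.

**Lemma A.2.** Suppose that Assumption 2.2 holds and that the designs are $\delta$-perturbed lattices. On each compact $\mathcal K\subset\Omega_d$, the derivatives of $\bar F_n$ of order at most three are bounded uniformly in $n$. For every multi-index $\mu$ of order at most two,
$$\sup_{\mathcal K}|\partial^\mu(F_n-\bar F_n)|=O_{\mathbb P}(n^{-1/2}).$$

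*Proof.* By a finite covering, we may take $\mathcal K$ to be a ball. The sites are at least $1-2\delta$ apart. Hence, for $\mu$ of order at most three, the symmetric matrices $\partial^\mu R_n(\eta)$ have uniformly bounded absolute row sums. Their operator norms are $O(1)$ and their Frobenius norms are $O(\sqrt n)$. This proves the first assertion.

The centered quadratic form $Z_\mu=\partial^\mu(F_n-\bar F_n)$ has variance
$$2n^{-2}\operatorname{tr}\big\{(\partial^\mu R_n(\eta)\,R_n(\eta_0))^2\big\}\le C/n .$$
Gaussian polynomials of degree two satisfy $\|Z\|_{L^p}\le(p-1)\|Z\|_{L^2}$ for $p\ge2$ [7, Theorem 5.10]. Take $p>\dim\Omega_d$. For $\mu$ of order at most two, the Sobolev embedding gives
$$\mathrm E\sup_{\mathcal K}|Z_\mu|^p\le C\int_{\mathcal K}\mathrm E\big(|Z_\mu|^p+|\nabla Z_\mu|^p\big)\,d\eta\le Cn^{-p/2}.\qquad∎$$

**Lemma A.3.** Consider the plain model with $k=0$ on $\delta$-perturbed lattices, and let $\mathcal K\subset\Omega_d$ be compact. There are $r,c>0$ such that, for all large $n$, all $s\in\mathcal D_n$ and all $\eta,\eta'\in\mathcal K$,
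$$\max_{s'\in\mathcal D_n,\ |s'-s|\le r}|R(s'-s,\eta)-R(s'-s,\eta')|\ge c|\eta-\eta'| .$$

*Proof.* Let $b_1,\dots,b_d$ be the coordinate vectors with arbitrary signs. A quadratic form is determined by its values at the vectors $b_i$ and $b_i+b_j$, $i<j$. By continuity, $\max|q_B|\ge c|B|$ for every symmetric $B$, where the maximum is over any sufficiently small perturbation of these vectors.

Let $Q$ be an integer and $N>2Q$. We can choose the signs so that $\mathcal D_n$ has sites whose lags from $s$ lie within $\sqrt d$ of the vectors $Qb_i$ and $Q(b_i+b_j)$. Fix $Q$ large, depending only on $d$. Then $\max_h|q_{A-A'}(h)|\ge c|A-A'|$ over these lags $h$.

The values $q_A(h)$ and $q_{A'}(h)$ stay in a compact subinterval of $(0,\infty)$, on which $|f'|$ is bounded below. Therefore
$$|q_{A-A'}(h)|\le C\big\{|R(h,\eta)-R(h,\eta')|+|\phi-\phi'|\big\}.$$
Since $\phi-\phi'=R(0,\eta)-R(0,\eta')$, the result follows. ∎

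## References

[1] I. Alon, A. Globerson, A. Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452.

[2] M. Anitescu, J. Chen, M. L. Stein. An inversion-free estimating equations approach for Gaussian process models. *J. Comput. Graph. Statist.* 26 (2017), 98–107.

[3] P. M. Anselone, J. Korevaar. Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.* 15 (1964), 747–752.

[4] P. Auer, M. Herbster, M. K. Warmuth. Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8 (1996).

[5] F. Bachoc. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivariate Anal.* 125 (2014), 1–35.

[6] R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, D. E. Knuth. On the Lambert W function. *Adv. Comput. Math.* 5 (1996), 329–359.

[7] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

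[8] G. Kaniadakis, M. Lissia, A. M. Scarfone. Two-parameter deformations of logarithm, exponential, and entropy: a consistent framework for generalized statistical mechanics. *Phys. Rev. E* 71 (2005), 046128.

[9] H. Keshavarz, X. Nguyen, C. Scott. Local inversion-free estimation of spatial Gaussian processes. *Electron. J. Stat.* 13 (2019). arXiv:1811.12602.

[10] H. Keshavarz, C. Scott, X. Nguyen. On the consistency of inversion-free parameter estimation for Gaussian random fields. *J. Multivariate Anal.* 150 (2016). arXiv:1601.03822. Statement numbers refer to the arXiv version.

[11] T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

[12] K. V. Mardia, R. J. Marshall. Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika* 71 (1984), 135–146.

[13] K. V. Mardia, A. J. Watkins. On multimodality of the likelihood in the spatial linear model. *Biometrika* 76 (1989), 289–295.

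[14] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46 (2018), 2747–2774.

[15] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39 (1938), 811–841.

[16] G. Yehudai, O. Shamir. Learning a single neuron with gradient methods. *Proceedings of the 33rd Conference on Learning Theory* (2020).
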